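\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathsf H}
\newcommand{\FF}{\mathcal F}
\newcommand{\dy}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Hyperbolicity and dimension of chaotic bursting in the Courbage--Nekorkin--Vdovin neuron map with slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Courbage, Nekorkin and Vdovin constructed an invariant region for their discontinuous planar neuron map, and inferred from a computed fractal dimension that its attractor is chaotic. We prove that, under explicit inequalities requiring slow recovery, the burst-to-burst map is uniformly hyperbolic and has finitely many ergodic Sinai--Ruelle--Bowen measures. If the other parameters are fixed in an explicit open bursting domain, then for every sufficiently small recovery rate this measure is unique and its dimension is given by the Kaplan--Yorke formula, although the map is not invertible. The formula is also proved at two parameter sets simulated in the original paper. At one of them we show that the dimension lies strictly between $1$ and $2$.
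\end{abstract}

\maketitle

{\bf A bursting neuron alternates between trains of spikes and pauses. In simulations such activity is often called chaotic when the computed dimension of the attractor is not an integer. A proof is harder, because the pauses contract what the bursts expand, and because different spike trains may lead to the same state. We treat both difficulties for a piecewise linear neuron map in its bursting regime with slow recovery. The expansion acquired in a burst survives the next pause. The durations of bursts and pauses fluctuate unpredictably, and these fluctuations prevent overlaps from lowering the dimension of the natural measure.}

\section{Introduction}

Map-based neuron models reproduce many firing patterns at small computational cost \cite{CN,Ibarz}. Courbage, Nekorkin and Vdovin \cite{CNV} obtained one such model by adding a discontinuity to a discrete FitzHugh--Nagumo system. Their main result is a set of inequalities under which the map has an invariant ring containing an attractor. They proved chaos for the Lorenz-type interval map obtained by freezing the recovery variable. For the planar map their evidence was a numerical value of the fractal dimension.

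Maslennikov and Nekorkin \cite{MN} later studied slow passage through a boundary crisis of a Lorenz-type map. Bart{\l}omiejczyk, Llovera Trujillo and Signerska-Rynkowska \cite{BLS1,BLS2} gave a rigorous theory of chaos and spike patterns for the one-dimensional reduction. We know of no earlier proof of observable chaos, or of a dimension formula, for the planar bursting map.

Sinai--Ruelle--Bowen (SRB) measures of piecewise hyperbolic maps were studied by Pesin \cite{Pesin} and Sataev \cite{Sataev}, and without invertibility by Schmeling and Troubetzkoy \cite{ST}. The Kaplan--Yorke formula \cite{KY} predicts their dimension. It holds for hyperbolic SRB measures of surface diffeomorphisms \cite{Young}, but it can fail for piecewise affine maps with overlapping images \cite{AY}. The result closest to ours is due to Persson \cite{Persson}, who obtained the formula for the dimension of planar attractors under a transversality condition on the images of different branches. That condition is not available here, since many branches have the same linear part and we cannot separate their images.

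Hochman's inverse theorem for entropy \cite{Hochman} offers another way to handle overlaps. It has been applied to Furstenberg and self-affine measures \cite{HS,BHR,HR}, and by Ren \cite{Ren} to analytic solenoidal attractors. A recent preprint announces a dimension formula for all self-similar measures on the line \cite{OA}. Our situation differs from these: the map is not a skew product, and its symbolic process is not known to be Markov.

Our aim is to prove the chaos observed in \cite{CNV} when recovery is slow, and to find the dimension of the natural measure without discarding exceptional parameters. Section \ref{s:model} states the results. Section \ref{s:relax} constructs a return map, and Sec.~\ref{s:chaos} proves its hyperbolicity and builds the SRB measures. The dimension is computed in Sec.~\ref{s:dim}, using an entropy estimate proved in the Appendix. Section \ref{s:small} treats all small recovery rates, and Sec.~\ref{s:ex} treats two examples from \cite{CNV}.

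\section{\label{s:model}The model and the main results}

The map $f:(x,y)\mapsto(\bar x,\bar y)$ of \cite{CNV} is
\begin{equation*}
\bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\varepsilon(x-J).
\end{equation*}
Here $H$ is the Heaviside function, $H(0)=1$, and
\begin{equation*}
F(x)=\begin{cases}-m_0x,&x\le J_{min},\\ m_1(x-a),&J_{min}<x<J_{max},\\ -m_0(x-1),&x\ge J_{max},\end{cases}
\qquad J_{min}=\frac{am_1}{m},\quad J_{max}=\frac{m_0+am_1}{m},
\end{equation*}
with $m=m_0+m_1$. We always assume
\begin{equation*}
0<m_0,m_1<1,\qquad J_{min}<J<d,\qquad 0<\varepsilon<\tfrac14\min\{m_0^2,m_1^2\}.
\end{equation*}
Let $k_i>\kappa_i$ be the roots of $t^2-m_it+\varepsilon=0$, $i=0,1$. Put
\begin{gather*}
g_i=k_i-\kappa_i,\quad k=k_0+k_1,\quad\kappa=\kappa_0+\kappa_1,\quad q=1+m_1,\quad j=J-J_{min},\quad D=d-J,\\
\lambda_0=1-k_0,\quad\mu_0=1-\kappa_0,\quad\lambda_1=1+k_1,\quad\mu_1=1+\kappa_1,\\
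\Delta=\lambda_1\mu_1=q+\varepsilon,\qquad X=\Delta D+mj,\qquad w_*=(\Delta D-\beta)/\lambda_1 .
\end{gather*}
The bursting regime is selected by
\begin{equation}\tag{A}
X<J_{max}-J,\qquad \Delta(X-D)<\beta<\Delta D .
\end{equation}
Slowness of the recovery is expressed by
\begin{equation}\tag{B}
n_+\kappa_0\le\mu_0,\qquad(\mu_1/\lambda_1)^{r_--1}\le\gamma,\qquad\theta\le\gamma/2,\qquad Z<1,
\end{equation}
where
\begin{gather*}
n_+=\left\lceil\frac{\ln[k_1(D+j)/(\kappa_1j)]}{\ln(\lambda_1/\mu_1)}\right\rceil,\quad
r_-=\left\lceil\frac{w_*+\mu_0j}{\kappa_1(w_*+\beta/g_1)}\right\rceil,\quad
p_-=\frac{\ln(k/k_0)}{|\ln\mu_0|},\\
r_+=n_++2+\frac{mj+\kappa_1X+g_1w_*}{\varepsilon w_*}+\frac{\ln[(X+j)/(g_1w_*)]}{\ln\mu_1},\\
\gamma=\min\Big\{\frac1{10},\lambda_0,1-\frac{\mu_1}{\lambda_1},1-\frac{\lambda_0}{\mu_0}\Big\},\qquad
\theta=\frac{\mu_1^{r_+}}{\varepsilon}\Big(\frac{\lambda_0}{\mu_0}\Big)^{p_-},\\
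c_*=\frac{4k\mu_0^2(D+j)}{5(X+j)},\qquad Z=\frac2{c_*}\sum_{b\ge r_-}(b+2)\lambda_1^{1-b}.
\end{gather*}

A \emph{spike} is an iterate with $x\ge d$. A \emph{burst} is a maximal run of iterates with $x>J_{min}$, and a \emph{pause} is a maximal run with $x\le J_{min}$. Their durations are denoted by $r$ and $p$, and the sequence of pairs $(r,p)$ is the \emph{rhythm}. An invariant measure, conditioned on the first points of bursts, makes the rhythm a stationary process. We write $\bar r,\bar p$ for its means and call it \emph{irregular} if it has positive entropy.

Let $\mathcal U$ be the set of points, other than the fixed point $O=(J,F(J))$, whose forward orbits are bounded and stay in $x\le J_{max}$. It contains the invariant rings of \cite{CNV}. By an SRB measure we mean an invariant probability whose conditional measures, given the past code, are normalized length on unstable segments. We write $\dim\nu=\alpha$ if $\log\nu(B(\zeta,\delta))/\log\delta\to\alpha$ as $\delta\to0$ for $\nu$-almost every $\zeta$.

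\begin{theorem}\label{t1}
Assume (A) and (B).

(i) There is a triangle $\Sigma\subset\mathcal U$ which every orbit in $\mathcal U$ enters. The first return map to $\Sigma$ has finitely many affine branches and is uniformly hyperbolic. In particular $\liminf\frac1n\ln\|Df^n\|>0$ on $\mathcal U$.

(ii) There are finitely many ergodic SRB measures such that Lebesgue almost every point of $\mathcal U$ is generic for one of them. Each has Lyapunov exponents $\chi^-<0<\chi^+$ and entropy $\chi^+$.

(iii) If such a measure $\nu$ has irregular rhythm, then
\begin{equation}\label{KY}
\dim\nu=\min\{2,\,1+\chi^+/|\chi^-|\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Fix all parameters except $\varepsilon$ so that
\begin{equation}\label{A0}
d+F(d)+m_0J<J_{max},\qquad q\,[F(d)+m_0J]<\beta<q(d-J).
\end{equation}
For every sufficiently small $\varepsilon>0$, conditions (A) and (B) hold, the measure $\nu$ of Theorem \ref{t1} is unique, and its rhythm is irregular. Hence (\ref{KY}) holds. Moreover,
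\begin{equation}\label{duty}
\dim\nu=\min\Big\{2,\,1+\frac{\bar r\ln(1+m_1)}{\bar p\,|\ln(1-m_0)|}\Big\}+O(\varepsilon|\ln\varepsilon|).
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
Let $m_1=0.65$, $a=0.2$, and let $(m_0,d,\beta,J,\varepsilon)$ be one of
\begin{equation*}
\mathrm{I}:\ (0.4,\,0.3,\,0.25,\,0.13,\,0.002),\qquad \mathrm{II}:\ (0.5,\,0.34,\,0.31,\,0.15,\,0.004).
\end{equation*}
Then (A) and (B) hold, and each measure of Theorem \ref{t1} satisfies (\ref{KY}). In case I, $1<\dim\nu<2$.
\end{theorem}

Cases I and II are the parameters of Figs.~4 and 8 of \cite{CNV}. The domain (\ref{A0}) contains every parameter set for which the invariant-ring inequalities of \cite{CNV} hold at arbitrarily small $\varepsilon$. Indeed, those inequalities give $d+F(d)+m_0J<J_{max}$ and $F(J_{max})+m_0J<\beta<q(d-J)$, which imply (\ref{A0}).

\section{\label{s:relax}Relaxation dynamics and the invariant region}

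From now on (A) and (B) are assumed. Put $\xi=x-J$, $\eta=y-F(J)$, and introduce two systems of eigencoordinates by
\begin{equation*}
\xi=u+w=v-z,\qquad \eta=\kappa_1u+k_1w=k_0z-\kappa_0v-mj .
\end{equation*}
For $-j<\xi\le J_{max}-J$, with $H=H(\xi-D)$, we have $\bar\xi=q\xi-\eta-\beta H$, $\bar\eta=\eta+\varepsilon\xi$, and
\begin{equation}\label{mid}
\bar u=\lambda_1u-\frac{k_1\beta}{g_1}H,\qquad\bar w=\mu_1w+\frac{\kappa_1\beta}{g_1}H,\qquad\bar\xi+\bar\eta=\Delta\xi-\beta H .
\end{equation}
For $\xi\le-j$ we have $\bar v=\lambda_0v$, $\bar z=\mu_0z$ and $\bar\xi+\bar\eta\le-\Delta j$. We often use
\begin{equation}\label{id}
\xi+\eta=\mu_1u+\lambda_1w=\lambda_1\xi-g_1u=\mu_1\xi+g_1w .
\end{equation}
The triangle of Theorem \ref{t1} is
\begin{equation*}
\Sigma=\{v>0,\ \xi>-j,\ \xi+\eta\le-\Delta j\}=\{v>0,\ z-v<j\le z/\mu_0-v/\lambda_0\}.
\end{equation*}
We follow an orbit starting in $\Sigma$. Subscripts on coordinates denote time.

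\subsection{The burst}

On $\Sigma$ we have $\xi<-\mu_0j$ and $\eta+mj>k_0\mu_0j$. Together with (\ref{id}) and $m-k\mu_0=\lambda_1\kappa$, this gives
\begin{equation}\label{u0}
\kappa_1j<g_1u_0<\lambda_1\kappa j .
\end{equation}
The burst has three stages.

(a) Until the first spike, $\bar\xi-\xi=\kappa_1\xi+g_1u>0$ and $\xi_n=\mu_1^n[\xi_0+((\lambda_1/\mu_1)^n-1)u_0]$. So the first spike occurs by time $n_+$. Until then $w<-\mu_0j$, and $\eta$ loses at most $n_+\varepsilon j\le k_0\mu_0j$. Thus $\eta>-mj$.

(b) Just after any spike, $\xi+\eta\ge\lambda_1w_*$. If $u\ge0$, this inequality gives $\xi\ge w_*$ by (\ref{id}), and it holds again at the next step by (\ref{mid}). Also $D>w_*$ by (A). Hence, from the first spike on and as long as $u\ge0$, $\eta$ gains at least $\varepsilon w_*$ per step.

(c) The variable $u$ can become negative only through a spike, and then $w>w_*$ by (\ref{id}). For the rest of the burst $u<0$, $\bar w\ge\mu_1w$, and $\eta=\kappa_1\xi+g_1w>-mj$.

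If $\xi+\eta\le\Delta D$ and $\eta>-mj$, then $\xi<X$, and (A) gives $\bar\xi+\bar\eta\le\Delta D$. By induction the whole burst satisfies
\begin{equation}\label{box}
\xi+\eta\le\Delta D,\qquad\eta>-mj,\qquad\xi<X,\qquad g_1w<X+j .
\end{equation}
In particular (\ref{mid}) remains applicable.

We have $w\ge w_*$ as soon as $\eta\ge\kappa_1X+g_1w_*$, and afterwards $w$ grows geometrically. Adding the durations gives $r\le r_+$. While $w\le w_*$, it gains at most $\kappa_1(w_*+\beta/g_1)$ per step. So at least $r_-$ steps separate the first spike from time $r$.

Let $n_-$ be the least time of a first spike over $\Sigma$, and put $b=r-n_-\ge r_-$. Some point of $\Sigma$ satisfies $\lambda_1^{n_-}u_0>D+\mu_1^{n_-}(u_0+\mu_0j)$. By (\ref{u0}) and the identity $\lambda_1\kappa+\mu_0g_1=\mu_1(k_1+\kappa_0)$,
\begin{equation}\label{nminus}
\lambda_1^{n_-+1}>\frac{\mu_0g_1(D+j)}{\kappa j},\qquad\Big(\frac{\lambda_1}{\mu_1}\Big)^{n_-+1}>\frac{k_1+\kappa_0}{\kappa}.
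\end{equation}

\subsection{The pause}

At time $r$ we have $\xi\le-j$, $w>w_*$ and $\xi+\eta>-\Delta j$. The last inequality reads $\xi>-\lambda_1j-g_1w/\mu_1$. Substituting it into $g_0z=mj+g_1w+\kappa\xi$ and $g_0v=mj+g_1w+(k_0+\kappa_1)\xi$ gives
\begin{equation}\label{entry}
g_0z_r>\mu_0(kj+g_1w_r/\mu_1),\qquad g_0v_r>\lambda_0(k_1+\kappa_0)j .
\end{equation}
Also $v_r<z_r$. By (\ref{box}), $\eta_r\le\Delta D-(1-\varepsilon)\xi_{r-1}$, so $g_0z_r<X+j$.

During the pause $-\bar\xi=-\lambda_0\xi+g_0z\ge\lambda_0j+g_0z$. Hence its last point has $g_0z<k_0j$. The next point lies in $\Sigma$, where $z>\mu_0j$. Therefore
\begin{equation}\label{pbound}
\frac k{k_0}+\frac{g_1w_r}{\mu_1k_0j}<\mu_0^{-p}<\frac{X+j}{\mu_0g_0j}.
\end{equation}
In particular $p>p_-$. At the return point $v_-\le v<\theta$, for a constant $v_->0$.

The function $x\mapsto z_r\mu_0^x-v_r\lambda_0^x$ is unimodal. It exceeds $j$ at $x=1$, because $\mu_0k-k_0=k_1(1-\kappa)>0$. So it equals $j$ at exactly one $x>1$. This root depends continuously on $(z_r,v_r)$, and $p$ is the first integer after it.

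Thus the first return map $R:\Sigma\to\Sigma$ is defined everywhere, and $\bigcup_nf^n\Sigma$ is an invariant region in $\mathcal U$.

Every orbit in $\mathcal U$ reaches this region. A pause cannot last forever, and after a pause the left inequality in (\ref{u0}) holds and forces a spike. An orbit with neither pauses nor spikes is governed by an expanding linear map, so it is bounded only if it is $O$. After a spike, boundedness and stages (b), (c) force a pause satisfying (\ref{entry}), and that pause ends in $\Sigma$.

\section{\label{s:chaos}The chaotic attractor}

The \emph{code} of a point of $\Sigma$ consists of $r$, $p$ and the spike times. There are finitely many codes. Each code $i$ defines a convex set with closure $P_i$, on which $R$ is an invertible affine map $T_i$. The linear part of $T_i$ depends only on $(r,p)$. When discussing measures we ignore the $P_i$ with empty interior. The letters $c,C$ denote positive constants.

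\subsection{Hyperbolicity}

Take a vector at $\Sigma$ with slope $t=\dot v/\dot z$, $|t|\le\gamma$, and put $\sigma=-\dot w/\dot u$. Let $c_1=(k_1+\kappa_0)/k$ and $c_2=\kappa/(k_0+\kappa_1)$, so that $4\varepsilon/3<c_2<c_1<1$. Changing coordinates gives
\begin{equation}\label{sig}
\sigma_0=\frac{k_0+\kappa_1}{k}\,\frac{1-c_2t}{1-c_1t}\in(0,1),\qquad\sigma_n=(\mu_1/\lambda_1)^n\sigma_0 .
\end{equation}
By (\ref{nminus}) and (B), $\hat\sigma=\sigma_r(k_1+\kappa_0)/\kappa$ lies in $(0,\gamma)$. The slope $t'$ of the returning vector and the expansion $\Lambda$ of its $z$-component are
\begin{equation}\label{slope}
t'=\frac1{c_2}\Big(\frac{\lambda_0}{\mu_0}\Big)^p\,\frac{1-\hat\sigma c_2/c_1}{1-\hat\sigma},\qquad
\Lambda=\frac{k\kappa}{g_0g_1}(1-c_1t)(1-\hat\sigma)\lambda_1^r\mu_0^p .
\end{equation}
Using (\ref{nminus}), (\ref{pbound}) and $Z<1$, we obtain
\begin{equation}\label{hyp}
0<t'<\theta\le\gamma/2,\qquad\Lambda>c_*\lambda_1^{b-1}>6 .
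\end{equation}

Call a direction \emph{unstable} if $0\le t\le\gamma/2$, and \emph{stable} if $s=\dot z/\dot v$ satisfies $|s|\le1/\gamma$. By (\ref{hyp}), stable directions pull back to stable directions. Suppose that a composition $T$ of branches sends the stable vector $(s,1)$ to the stable vector $\rho(s',1)$. Comparing areas gives, for unstable $t$,
\begin{equation}\label{area}
(1-ts)\det DT=\Lambda|\rho|(1-t's'),\qquad|ts|,|t's'|\le\tfrac12 .
\end{equation}
For one branch, $\det DT=\Delta^r(\lambda_0\mu_0)^p$. Taking $t=0$ and using $k\kappa\ge4\varepsilon$, we get $|\rho|<\theta<1/2$. This proves Theorem \ref{t1}(i).

We record three consequences.

(P1) A composition of $n$ branches maps all unstable slopes into an interval of length at most $6^{-n}|\rho|$. It maps $\Sigma$ into a strip of width $C|\rho|$ around an unstable line. This follows from (\ref{area}) and $|t_1'-t_2'|=|t_1-t_2|\det DT/(\Lambda_1\Lambda_2)$.

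(P2) For unstable $t$, the slope $t'$ determines $p$, $r$ and $t$. Indeed, the last factors in the formulas for $\sigma_0$ and $t'$ lie in $[1,(1-\gamma)^{-1})$, while $(1-\gamma)^{-1}\le\min\{\mu_0/\lambda_0,\lambda_1/\mu_1\}$. So $t'$ determines $p$, then $\hat\sigma$, then $r$, then $t$.

(P3) All sides of $P_i$, except one on $v=0$, are transverse to unstable directions. For the lateral sides of $\Sigma$ this follows from $\gamma\le\lambda_0$. By the unimodality above, the other sides lie on lines $\xi_n=D$ or $\xi_n=-j$ with $n\le r$, $n=r+p-1$ or $n=r+p$. At these times $\dot\xi=(1-\sigma)\dot u=(t-1)\dot z$ is nonzero for an initially unstable vector.

\subsection{Invariant measures}

We combine a growth estimate and Hopf's argument, as in the theory of billiards \cite{CM}, with a Markov chain of segments in the spirit of Hofbauer \cite{Hof}.

Let $\mathcal W$ be the space of nondegenerate closed unstable segments in $\overline\Sigma\cap\{v\ge v_-\}$, and let $|W|$ be the $z$-extent of $W$. The chain moves from $W$ to its \emph{descendant} $T_i(W\cap P_i)$ with probability $|W\cap P_i|/|W|$. Its sequence of codes is the itinerary of a uniformly chosen point $\zeta_0\in W_0$. Given the first $n$ codes, $\zeta_n=R^n\zeta_0$ is uniform on $W_n$. By (P3) the chain is Feller.

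For fixed $n\le r_+$, the lines $\xi_n=D$ and $\xi_n=-j$, computed from (\ref{mid}) for all spike words, are parallel. So a sufficiently short segment meets at most one of them for each $n$. Such a segment carries at most $b+2$ spike words with $r=n_-+b$. By continuity of the root defining $p$, each word has at most two values of $p$. Hence there is $\ell_*>0$ such that $\sum_i\Lambda_i^{-1}\le Z$, summed over descendants, whenever $|W|\le\ell_*$. Subdividing longer segments gives
\begin{equation}\label{drift}
\EE\,|W_1|^{-1}\le Z|W_0|^{-1}+\ell_*^{-1}.
\end{equation}
The sets $\{|W|\ge c\}$ are compact. So the averaged laws of the chain have stationary limits, and every stationary law satisfies $\EE|W|^{-1}\le C$.

An ergodic stationary law gives an ergodic process $(W_n,\omega_n,\zeta_n)_{n\in\mathbb Z}$, where $\omega_n$ is the code of $\zeta_n$. Let $\PP$ be the law of $\omega$. By (P1), the past $(\omega_n)_{n<0}$ determines the line $L\supset W_0$, and its last $N$ symbols determine $L$ up to $C2^{-N}$. The future $(\omega_n)_{n\ge0}$ determines a stable line $V$, consisting of the points whose images under these branches stay bounded. We have $\zeta_0=L\cap V$.

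The past also determines $W_0$. Consider the segment of points of $L$ whose successive preimages lie in $P_{\omega_{-1}},P_{\omega_{-2}},\dots$. It contains $W_0$. If an endpoint of $W_0$ were interior to it, then by (P3) its preimages would be endpoints of all $W_{-n}$. Then $\mathrm{dist}(\zeta_{-n},\partial W_{-n})\to0$, which has probability zero by recurrence.

So the law of $\zeta_0$ is an SRB measure of $R$, with entropy
\begin{equation}\label{pesin}
h=\EE\log\frac{|W_0|}{|W_0\cap P_{\omega_0}|}=\EE\log\frac{\Lambda|W_0|}{|W_1|}=\EE\log\Lambda .
\end{equation}
Spreading it over the $r+p$ iterates of a cycle gives an ergodic SRB measure $\nu$ of $f$. Its exponents are $\chi^+=\EE\ln\Lambda/(\bar r+\bar p)$ and $\chi^-=\EE\ln|\rho|/(\bar r+\bar p)$. Its entropy is $\chi^+$ by Abramov's formula. A point with $\PP$-generic itinerary is generic for $\nu$.

We next show that the law of the itinerary depends continuously on $W\in\mathcal W$ in total variation. Constants in this paragraph depend on $W$. By (P3) and (\ref{drift}), $\zeta_n$ lies within $\delta$ of $\partial P_{\omega_n}$ with probability $O(\delta)$, uniformly in $n$. Apply this with $C\delta2^{-n}$ and sum over $n$. Outside a fraction $O(\delta)$ of $W$, the segment of $V$ of radius $\delta$ around $\zeta_0$ shares the itinerary of $\zeta_0$. These segments are disjoint, because distinct points of $W$ have distinct itineraries. Their directions are therefore $O(1/\delta)$-Lipschitz in $\zeta_0$. Sliding along them onto a segment $\delta^2$-close to $W$ distorts lengths by a factor $1+O(\delta)$. This proves the continuity.

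For each $\PP$ there is a segment with $|W|\ge c$ almost all of whose points are $\PP$-generic. Compactness and continuity show that there are only finitely many $\PP$.

Let $\phi(W)$ be the fraction of $W$ that is generic for one of them. This function is continuous and harmonic for the chain, and it equals $1$ almost surely for every stationary law. Passing to a limit of averaged laws gives $\phi\equiv1$. Now foliate $\Sigma$ by the segments $v=\mathrm{const}$, and note that preimages of null sets under $f$ are null. Theorem \ref{t1}(ii) follows.

\section{\label{s:dim}Fractal dimension}

Fix $\PP$ with irregular rhythm. In this section and the Appendix, logarithms have base $2$ and $\HH$ denotes entropy. We put $\dy xi=\lfloor2^ix\rfloor$, and write $\HH_i(\pi)$ for the entropy of $\dy xi$ under a measure $\pi$.

Let $S$ be the shift and $\varphi^{(n)}=\varphi\circ S^{-n}$. Let $\FF_n$ be generated by $(\omega_l)_{l\ge-n}$, and put $\FF=\FF_0$. Denote by $\PP_\omega$ the conditional law given $\FF$, and by $\pi=\pi_\omega$ the law of $Y=v(\zeta_0)\in[0,1]$ under $\PP_\omega$. The slope of $L$ is $t$, and the inverse slope of $V$ is $s$. The branches map $V^{(n)}$ affinely onto $V$, so
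\begin{equation}\label{self}
Y=A_n+\rho_nY^{(n)},\qquad c\le|\rho_{n+1}/\rho_n|\le\tfrac12,
\end{equation}
where $A_n$ and $\rho_n$ are $\FF_n$-measurable. With $\chi=-\EE\log|\rho_1|$ we have $h/\chi=\chi^+/|\chi^-|$.

\subsection{Measures on stable lines}

We first show that $\pi$ has an almost surely constant dimension, by the argument of \cite{LY,FH}. Put
\begin{gather*}
I=-\log\PP_\omega(\omega'_{-1}=\omega_{-1}),\qquad\Phi_x=-\log\pi[Y-x,Y+x],\\
\psi_x=-\log\PP_\omega\big(\omega'_{-1}=\omega_{-1}\bigm||Y(\omega')-Y(\omega)|\le x\big).
\end{gather*}
By (\ref{self}), $\Phi_x(\omega)=I(\omega)-\psi_x(\omega)+\Phi_{x/|\rho_1(\omega)|}(S^{-1}\omega)$. Since $\Phi_1=0$,
\begin{equation*}
\Phi_{|\rho_n|}=\sum_{l<n}\big(I-\psi_{|\rho_{n-l}|}\big)^{(l)}.
\end{equation*}
Besicovitch's differentiation and covering theorems give $\psi_x\to\psi$ almost surely as $x\to0$, and $\PP(\sup_x\psi_x>y)\le C2^{-y}$. Maker's theorem \cite{Maker} says that $\frac1n\sum_{l<n}\varphi_{n-l}^{(l)}\to\EE\varphi$ if $\varphi_n\to\varphi$ almost surely and $\sup|\varphi_n|$ is integrable. Hence
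\begin{equation*}
\dim\pi=\alpha:=(h-\EE\psi)/\chi\le\min\{1,h/\chi\}.
\end{equation*}
It follows that $\HH_i(\pi)/i\to\alpha$ almost surely and in mean \cite{Young}.

The irregular rhythm enters through the next lemma.

\begin{lemma}\label{l1}
Almost surely, $t$ has no atoms under $\PP_\omega$. Moreover, either $Y$ is $\FF$-measurable, or almost surely $1,t,Y,tY$ are linearly independent in $L^2(\PP_\omega)$.
\end{lemma}

\noindent\emph{Proof.} Let $\varphi(\omega)=\PP_\omega(t(\omega')=t(\omega))$. Branches act injectively on slopes, so martingale convergence gives $\varphi^{(n)}\to1$ on $\{\varphi>0\}$. If this set has positive probability, the ergodic theorem gives $\varphi=1$, so $t$ is $\FF$-measurable. By (P2) and stationarity, the rhythm is then measurable with respect to the future tail of $\omega$. A finite-valued factor measurable with respect to this tail has zero entropy \cite{RS}, contrary to the hypothesis.

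Suppose that a linear relation holds with positive probability. As $t$ has no atoms, $Y$ is then a rational function of $t$ under $\PP_\omega$, and this function is Lipschitz near $t(\omega)$. Given $\FF_n$, the slope varies by at most $6^{-n}|\rho_n|$, by (P1). Hence (\ref{self}) gives $\mathrm{diam}\,\mathrm{supp}\,\pi^{(n)}\to0$ with positive probability. By the ergodic theorem, $\pi$ is almost surely a point mass. $\square$

\subsection{Overlaps do not lower the dimension}

Fix an integer $K>\chi$. For large $n$ put
\begin{equation*}
N=Kn,\quad i_0=\lceil\chi n\rceil,\quad U=(\omega_{-n},\dots,\omega_{-1}),\quad B=(\omega_{-n-N},\dots,\omega_{-n-1}).
\end{equation*}
The following lemma is proved in the Appendix.

\begin{lemma}\label{l2}
If $\alpha<1$, then $\HH(\dy YN\mid\dy Y{i_0},B,\FF)=o(n)$.
\end{lemma}

Assume $\alpha<1$. We shall deduce that $\alpha\ge h/\chi$. Take $\ell\ge2$ copies of $\omega$ which share the coordinates in $\FF_n$ and are conditionally independent given $\FF_n$. Write $\mathbf B$ and $\mathbf Y$ for the resulting tuples.

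We claim that, for any $\delta>0$ and a suitable $\ell$, the data $(\mathbf B,\dy{\mathbf Y}N)$ determine the point $\zeta_{-n}$ of the first copy up to $2^{-N+Cn}$, with probability at least $1-\delta$, for all large $n$. Here $C$ is independent of $K,\delta,\ell$.

Write $L^{(n)}$ as $v=t^{(n)}z+y_*$ and $V^{(n)}$ as $z=s^{(n)}v+z_*$. The tuple $\mathbf B$ determines the lines $L^{(n)}$ of all copies up to $C2^{-N}$.

In the first case of Lemma \ref{l1}, all these lines pass through $\zeta_{-n}$. With probability at least $1-\delta$, the first two slopes differ by a positive constant independent of $n$. This proves the claim in that case.

In the second case, (\ref{self}) gives for each copy
\begin{equation}\label{lin}
Y=A_n+\rho_n\,y_*+(\rho_nz_*-A_ns^{(n)})\,t^{(n)}+s^{(n)}\,t^{(n)}Y .
\end{equation}
These are $\ell$ linear equations for the four bounded unknowns $A_n$, $\rho_n$, $\rho_nz_*-A_ns^{(n)}$, $s^{(n)}$, which are common to all copies. The rows $(1,y_*,t^{(n)},t^{(n)}Y)$ are obtained from the rows $(1,t,Y,tY)^{(n)}$ by one matrix with bounded entries and determinant $\pm\rho_n$.

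The law of the latter rows does not depend on $n$. By Lemma \ref{l1}, for large $\ell$ their least singular value exceeds a positive constant with probability at least $1-\delta$. On this event the least singular value of (\ref{lin}) is at least a constant times $|\rho_n|$. Solving by least squares determines $s^{(n)}$ and $z_*$ up to $O(2^{-N}\rho_n^{-2})$. Since $|\rho_n|\ge c^n$, the claim follows.

Now choose $K$ large. From the estimate of $\zeta_{-n}$ and the symbols $\omega_{-n},\dots,\omega_{l-1}$, we obtain $\zeta_l$ up to $2^{-n}$, for $-n\le l<0$. This determines $\omega_l$, except with probability $\delta+o(1)$. Fano's inequality gives
\begin{equation*}
\HH(U\mid\mathbf B,\dy{\mathbf Y}N)\le o_\delta(1)\,n,
\end{equation*}
where $o_\delta(1)\to0$ as $\delta\to0$.

On the other hand, $\HH(U\mid\FF)=nh$. By conditional independence,
\begin{equation*}
\HH(U\mid\FF)-\HH(U\mid\mathbf B,\FF)=\HH(\mathbf B\mid\FF)-\ell\,\HH(B\mid\FF_n)\le\ell\,(\HH(B)-Nh)=o(n).
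\end{equation*}
The components of $\mathbf Y$ differ by at most $|\rho_n|=2^{-\chi n+o(n)}$, so $\HH(\dy{\mathbf Y}{i_0}\mid\FF)\le\alpha\chi n+o(n)$. The chain rule and Lemma \ref{l2} now give
\begin{align*}
nh-o(n)&\le\HH(\dy{\mathbf Y}{i_0}\mid\FF)+\ell\,\HH(\dy YN\mid\dy Y{i_0},B,\FF)+\HH(U\mid\mathbf B,\dy{\mathbf Y}N)\\
&\le\alpha\chi n+o(n)+o_\delta(1)\,n .
\end{align*}
Thus $\alpha\ge h/\chi$ whenever $\alpha<1$. In all cases, $\alpha=\min\{1,h/\chi\}$.

\subsection{Dimension in the phase plane}

We use a case of Theorem 2.1 of \cite{HKM}: if a planar set meets every line of a nonempty family $\mathcal L$ in positive length, its Hausdorff dimension is at least $1+\min\{1,\dim_H\mathcal L\}$.

Let $E$ be a Borel set with $\PP(\zeta_0\in E)>0$, and let $\mathcal L$ consist of the unstable lines meeting $E$ in positive length. By the SRB property, $\PP_\omega(L\in\mathcal L)>0$ for a set of $\omega$ of positive probability. The map $L\mapsto v(L\cap V)$ is Lipschitz, so $\dim_H\mathcal L\ge\alpha$. Hence $\dim_HE\ge1+\alpha$.

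Conversely, fix $\delta>0$ and apply the Shannon--McMillan--Breiman theorem, the ergodic theorem and (P1). They give sets of probability arbitrarily close to one which, for every large $n$, are covered by $2^{n(h+\delta)}$ strips of width $2^{-n(\chi-\delta)}$. Their upper box dimension is at most $1+(h+\delta)/(\chi-\delta)$.

These two bounds show that the lower and upper local dimensions of the law of $\zeta_0$ both equal $1+\alpha$ almost everywhere. The measure $\nu$ is a finite combination of invertible affine images of restrictions of this law. Theorem \ref{t1}(iii) follows.

\section{\label{s:small}Irregular bursting for all small $\varepsilon$}

We prove Theorem \ref{t2}. Constants are now independent of $\varepsilon$.

Condition (A) follows from (\ref{A0}) by continuity. We have $n_+=O(|\ln\varepsilon|)$, while $r_\pm$, $p_-$ and all values of $p$ are of order $1/\varepsilon$. So $\mu_1^{r_+}$ is bounded, $\theta$ and $Z$ are at most $e^{-c/\varepsilon}$, and (B) holds. By (\ref{slope}) and (\ref{area}),
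\begin{equation*}
\ln\Lambda=r\ln q+O(|\ln\varepsilon|),\qquad\ln|\rho|=p\ln(1-m_0)+O(|\ln\varepsilon|).
\end{equation*}
So (\ref{KY}) implies (\ref{duty}). It remains to prove irregularity and uniqueness.

A process of zero entropy is determined by its past. Thus, if the rhythm is not irregular, almost all points of a typical $W_0$ have the same rhythm. We shall show that no $W\in\mathcal W$ has this property.

In this section and the next, length within a burst means $\xi$-extent. One step multiplies it by $(\lambda_1-\mu_1\sigma)/(1-\sigma)\ge\lambda_1$. From time $n_-$ on, $\sigma=O(\varepsilon)$. So for small $\varepsilon$ this factor is less than $2$, and $\eta=m_1w+O(\varepsilon)$ varies by $O(\varepsilon)$ along a segment and from one step to the next.

\subsection{Growth of segments}

Fix $K$ with $q^K>12(K+1)$. Consider compositions of at most $K$ of the maps $\xi\mapsto q\xi-\eta$ and $\xi\mapsto q\xi-\eta-\beta$, beginning with the second. The image of $D$ under each is affine in $\eta$, with slope at most $-1$. So the set $\mathcal B$ of values of $\eta$ for which some such image equals $D$ is finite.

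All of $\mathcal B$ lies below $\eta^0=m_1(D-\beta/q)>0$. Indeed, for $\eta\ge\eta^0$ the first step sends $D$ into the half-line $\xi\le D-\beta/q$, which both maps preserve.

Fix a small $\delta>0$ and put $\ell_0=2^{-K-1}\delta$. Divide each burst, from time $n_-$ on, into blocks of $K$ steps. Starting from any $W\in\mathcal W$, select nested segments as follows.

At the start of a block, shorten the segment to length $\ell_0$ if it is longer. Partition it according to the spikes and the exit time within the block, and keep the middle third of the longest part. In a pause, partition according to $p$ and again keep the middle third of the longest part.

In a block there are at most $2^K$ spike words. Each has at most two exit times: when a short part first meets $\xi\le-j$, it has $\eta>0$, and its remainder exits at the next step. So any block reduces the length by at most a constant factor.

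Call a block \emph{good} if at its start some point of the segment has $\mathrm{dist}(\eta,\mathcal B)\ge\delta$. In a good block, a part lying to the right of a cut by $\xi=D$ stays within $\delta/2+O(\varepsilon)$ of one of the above images of $D$. It is therefore not cut by $\xi=D$ again. Hence there are at most $K+1$ spike words, and a complete good block takes length $\ell$ to at least $2\min\{\ell,\ell_0\}$.

Stages (a)--(c) show that at most $C\delta/\varepsilon$ blocks of a burst are not good. After the last of them, and before $w$ reaches $w_*$, there are at least $c/\varepsilon$ good blocks, with $c$ independent of $\delta$. By (\ref{slope}) and (\ref{pbound}), a pause multiplies the length by at least $c\varepsilon^2$.

Take $\delta$ small enough that the good blocks outweigh these losses. From some cycle on, the selected segment has length at least $\ell_0$ at the start of every block from just before $w=w_*$ until the exit. Its length is never below $e^{-C\delta/\varepsilon}$.

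Since we keep middle thirds, the common point of the selected segments stays correspondingly far from the cutting lines. Decreasing $\delta$ if necessary, we obtain a point $\zeta^*\in R(\Sigma)$ whose whole forward orbit is at distance at least $\sqrt\theta$ from $\xi=D$ and $\xi=-j$.

\subsection{Exit from the burst and uniqueness}

Choose $\delta'>0$ much smaller than $\ell_0$. In the late blocks just described, the selected segment spikes at distance at least $c\ell_0$ from $\xi=D$. By (\ref{mid}) and (\ref{id}), it stays in $u\ge0$ while $w\le w_*+2\delta'$. So at some time it has length at least $\ell_0$, lies in $u\ge0$, and has $w=w_*+\delta'+O(\varepsilon)$.

From this time on stop trimming. At a cut, discard the right part if it is shorter than $m_1\ell_0/4$. As long as no longer right part appears, the length grows by a factor of at least $1+m_1/2$ per step. So a longer right part appears within $K'$ steps, where $K'$ is independent of $\delta'$ and $\varepsilon$. Meanwhile $u\ge-2^{K'+1}\delta'$, so no point exits if $\delta'$ is small.

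The image of this right part runs from $u=-q\delta'+O(\varepsilon)$ to positive $u$. Consider its portion $-\delta'\le u\le0$, on which $w<D-c$. After a bounded number of steps without spikes, one end has left the burst, while the end $u=0$ has not. Thus $W$ contains two subsegments with different rhythms. This proves irregularity.

For uniqueness, let $V^*$ be the part $0<v<\theta$ of the stable line through $\zeta^*$. Under the branches followed by $\zeta^*$, its images have length at most $C\theta$ at returns. Between returns they have length at most $C\theta/\varepsilon$. This follows from the boundedness of $\mu_1^r$ and $\mu_0^{-p}$ and from $\kappa\dot u_r=g_0\dot z_r-(k_1+\kappa_0)\dot w_r$. So all points of $V^*$ share the itinerary of $\zeta^*$ and stay at distance at least $\sqrt\theta/2$ from the cutting lines.

Return to the segment above, at the time when it crosses $\xi=-j$. One step later, it contains a piece joining $\xi+\eta=-\Delta j$ to $\xi=-j$. On this piece $w$ is constant up to an exponentially small error, and $g_0z$ runs from $\mu_0(kj+g_1w/\mu_1)$ to $kj+g_1w$. The ratio of these values exceeds $(1+c\varepsilon)/\mu_0$. So some iterate of the piece under the pause map covers, in $z$, a $c\varepsilon$-neighbourhood of $z(\zeta^*)$. It crosses $V^*$, and by unimodality the crossing point is a true return point.

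Thus any two members of $\mathcal W$ have descendants crossing $V^*$. Their later descendants contain segments of a fixed positive length which approach each other. By compactness and the continuity proved in Sec.~\ref{s:chaos}, the two members cannot be generic for different laws $\PP$. This completes the proof of Theorem \ref{t2}.

\section{\label{s:ex}Two examples of chaotic spiking-bursting oscillations}

We prove Theorem \ref{t3}. In both cases $\gamma=0.1$, and substitution gives the following values, which verify (A) and (B).
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
&$X$&$w_*$&$n_+$&$r_-$&$r_+$&$p_-$&$c_*$&$\theta$&$Z$\\\hline
I&$0.28734$&$0.01872\ldots$&$18$&$20$&$<1574$&$>191$&$>0.49$&$<10^{-36}$&$<0.02$\\
II&$0.35676$&$0.00259\ldots$&$14$&$13$&$<5400$&$>102$&$>0.51$&$<10^{-12}$&$<0.43$\\\hline
\end{tabular}
\end{center}

\subsection{The rhythm is irregular}

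Suppose that almost all points of some $W\in\mathcal W$ have the same rhythm. Its iterates are then cut only by $\xi=D$.

A cut point $(D,\eta)$ has two images, with $\xi^-=qD-\eta$ and $\xi^+=\xi^--\beta$. By (\ref{box}), $\xi^->0$. Both sides must leave the burst together, so $\xi^+\ge-j$, that is, $\eta\le qD-\beta+j$. Consequently
\begin{equation*}
\xi^--D\ge\beta-D-j>0.07,\qquad D-\xi^+\ge\beta-m_1D-mj>0.07 .
\end{equation*}

Keep the longer part at every cut. If cuts never occur at consecutive times, each cycle multiplies the length by at least $c_*\lambda_1^{b-1}2^{-(b+1)/2}>1.4$. This is impossible.

At the second of two consecutive cuts, the kept part has length at least $0.07$. Since $\lambda_1^2>2$, the kept parts have length at least $0.035\lambda_1$ for the rest of that burst.

Let the last cut occur $n\ge1$ steps before time $r$. At time $r$ the length is $\ell\ge0.035\lambda_1^{n+1}$. One endpoint has $\eta\le qD-\beta+j+n\varepsilon X$, and $|\dot\eta/\dot\xi|=|\kappa_1-k_1\sigma_r|/(1-\sigma_r)\le\kappa$. The whole segment lies in $\{\xi\le-j,\ \xi+\eta\ge-\Delta j\}$. Therefore
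\begin{equation*}
(1-\kappa)\ell\le qD-\beta+\Delta j+n\varepsilon X<0.065+0.0015\,n .
\end{equation*}
As $\kappa<0.015$ and $\lambda_1>1.64$, this fails for every $n\ge1$. So the rhythm is irregular and (\ref{KY}) holds.

\subsection{A non-integer dimension}

Consider case I, and let $n$ be the number of spikes in a burst. By (\ref{box}), $w>-0.0115$. By stages (a) and (b), $w<0$ for at most $217$ steps. Each spike adds $\kappa_1\beta/g_1>0.0012$ to $w$. So at most $17+834w_l$ spikes precede time $l$.

By (\ref{mid}) and (\ref{box}), a spike with $w>0.078$ makes $u$ negative. One further spike makes $u<-0.25$, whereas any spike requires $g_1u\ge-\lambda_1\kappa_1D$. So at most two spikes have $w>0.078$, and
\begin{equation*}
n\le20+834\min\{w_r,0.078\}.
\end{equation*}
By (\ref{pbound}), $196.9\ln(2.638+262\,w_r)<p<947$. Checking $w_r=w_*$ and $w_r=0.078$, and using concavity and monotonicity, we get $p>5.1n+90$.

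The weights $(1/5)^n(4/5)^{r-n}/(1574\cdot947)$ have sum at most one over all codes. Combine Gibbs' inequality with (\ref{pesin}), (\ref{slope}) and (\ref{pbound}), in natural logarithms:
\begin{equation*}
\bar r\ln\lambda_1-8.5\le h\le(\EE n)\ln4+\bar r\ln(5/4)+14.3 .
\end{equation*}
Hence $\bar r<5.1\,\EE n+90<\bar p$. The Jacobians of $f$ in bursts and pauses are $1.652$ and $0.602$, and their product is less than one. So $\chi^++\chi^-<0$, and (\ref{KY}) gives $1<\dim\nu<2$.

\section{Conclusion}

For slow recovery, the bursting of the Courbage--Nekorkin--Vdovin map is uniformly hyperbolic, and its statistics are described by SRB measures. The table lists what has been proved.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Parameters}&\textbf{Result}\\\hline
(A) and (B)&Hyperbolicity; finitely many ergodic SRB measures\\
(\ref{A0}), every small $\varepsilon$&One SRB measure; formulas (\ref{KY}) and (\ref{duty})\\
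Cases I and II&Formula (\ref{KY}) for each ergodic SRB measure\\
Case I&$1<\dim\nu<2$\\\hline
\end{tabular}
\end{center}
Formula (\ref{KY}) concerns the measure. For the Hausdorff dimension of its support it gives a lower bound, which exceeds one. We make no claim about parameters of \cite{CNV} for which (A) or (B) fails, or about uniqueness in cases I and II.

\appendix
\section*{Appendix. The entropy estimate}

We prove Lemma \ref{l2}. It is an analogue of Theorem 1.3 of \cite{Hochman}, and the reduction to convolutions at many scales follows the method of \cite{HS,BHR}. We use the following averaged form of Hochman's inverse theorem (Theorem 2.7 of \cite{Hochman}).

\emph{For $\delta_1>0$ and an integer $l\ge1$ there is $\delta_2>0$ with the following property for all large $M$. Let $\pi,\phi$ be probabilities on intervals of length one with $\HH_M(\phi*\pi)<\HH_M(\pi)+\delta_2M$. Then all but $\delta_1M$ indices $i\le M$ satisfy}
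\begin{equation}\label{inv}
\HH_{i+l}(\pi)-\HH_i(\pi)\ge(1-\delta_1)l\qquad\text{or}\qquad\HH_{i+l}(\phi)-\HH_i(\phi)\le\delta_1l .
\end{equation}

Below, $C$ is independent of $\delta,l,M,n$. Let $\tau_i$ be the least $n$ with $|\rho_n|\le2^{-i}$. It is a stopping time for $(\FF_n)$, and $\tau_i\le i$. Each value is taken for at most $C$ indices $i$. So, for $\varphi\ge0$,
\begin{equation}\label{stop}
\sum_{i\le N}\EE\,\varphi^{(\tau_i)}\le CN\,\EE\varphi .
\end{equation}
Put $e_l=|\HH_l(\pi)/l-\alpha|$, so that $\EE e_l\to0$. Fix $\delta\in(0,1)$.

\emph{Step 1: convolution increases entropy.} We find $\delta'>0$ such that, for every large $M$ and outside an event of probability $\delta$,
\begin{equation}\label{gain}
\HH_M(\phi)\ge\delta M\quad\Longrightarrow\quad\HH_M(\phi*\rho\pi)\ge\HH_M(\pi)+\delta'M .
\end{equation}
Here $\phi$ is any probability on a unit interval, and $\rho\pi$ is $\pi$ scaled by any $\rho$ with $c\le|\rho|\le1$.

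Let $d_i=(\HH_{i+l}(\pi)-\HH_i(\pi))/l-\alpha$. Conditioning on $\FF_{\tau_i}$ and using (\ref{self}) gives $d_i\ge-\EE(e_l^{(\tau_i)}\mid\FF)-C/l$. The average of $\EE d_i$ over $i\le M$ tends to zero. By (\ref{stop}),
\begin{equation*}
\limsup_{M\to\infty}\frac1M\sum_{i\le M}\EE|d_i|\le C(\EE e_l+1/l).
\end{equation*}
Take $l$ large, and then $M$ large. Outside an event of probability $\delta$, fewer than $\delta M/4$ indices have $d_i\ge(1-\alpha)/4$.

Apply the inverse theorem to $\rho\pi$ with $\delta_1=\min\{\delta/4,(1-\alpha)/2\}$, and set $\delta'=\delta_2/2$. Scaling changes entropies by at most $C$. If the conclusion of (\ref{gain}) fails, the second alternative in (\ref{inv}) holds for all but $\delta M/2$ indices. Summing gives $\HH_M(\phi)\le3\delta M/4+O(l)<\delta M$. This proves (\ref{gain}).

\emph{Step 2: the translations have little entropy.} Write
\begin{equation*}
2^iY=\tilde A_i+\tilde\rho_iY^{(\tau_i)},\qquad\tilde A_i=2^iA_{\tau_i},\quad\tilde\rho_i=2^i\rho_{\tau_i},\quad c\le|\tilde\rho_i|\le1 .
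\end{equation*}
Choose a finite-valued $\FF$-measurable variable $G$ which determines the law of $\dy YM$ under $\PP_\omega$ up to $1/M$ in total variation. Put $G_i=(\dy{\tilde\rho_i}M,G^{(\tau_i)})$. Let $\mathcal K_i\subset\FF_{\tau_i}$ be generated by $\FF$, $G_i$ and $\lfloor\tilde A_i\rfloor$. Let $\phi_i$ be the conditional law of $\tilde A_i$ given $\mathcal K_i$.

Given $\FF_{\tau_i}$, the number $\tilde A_i$ is known and $Y^{(\tau_i)}$ has law $\pi^{(\tau_i)}$. So, given $\mathcal K_i$, the law of $2^iY$ is $\phi_i*\tilde\rho_i\pi^{(\tau_i)}$, up to displacements $C2^{-M}$ and an error $1/M$ in total variation. These errors change $\HH_M$ by at most $C$. Hence
\begin{equation*}
\HH(\dy Y{i+M}\mid\dy Yi,\FF)\ge\HH(\dy Y{i+M}\mid\mathcal K_i)-C\ge\EE\,\HH_M(\phi_i*\tilde\rho_i\pi^{(\tau_i)})-C .
\end{equation*}
Average over $i\le N$. The left side tends to $\alpha M$. Convolution lowers $\HH_M$ by at most $C$. So by (\ref{stop}) and (\ref{gain}) the right side is at least
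\begin{equation*}
\alpha M-CM\,\EE e_M-C+\delta'M\Big(\frac1N\sum_{i\le N}\PP(\HH_M(\phi_i)\ge\delta M)-C\delta\Big).
\end{equation*}
Fix $M>1/\delta$ so large that $M\,\EE e_M+1\le\delta\delta'M$. For large $N$ we obtain
\begin{equation}\label{trans}
\sum_{i\le N}\HH(\dy{\tilde A_i}M\mid\mathcal K_i)=\sum_{i\le N}\EE\,\HH_M(\phi_i)\le C\delta MN .
\end{equation}

\emph{Step 3: the block $B$ supplies the remaining data.} Let $Q$ consist of the sign of $\rho_n$ and the integers $\dy{\log|\rho_n|}M$ and $\dy{s^{(n)}}M$. Then $\HH(Q)=o(n)$.

For $n\le l\le n+N$, the ratio $\rho_n/\rho_l$ is an affine function of $s^{(n)}$ whose coefficients are determined by $B$. By (\ref{hyp}), this function has no zero in $|s|<2/\gamma$. Its logarithmic derivative is therefore bounded on $|s|\le1/\gamma$. So $(B,Q)$ determines every such $\rho_l$ up to a factor $1+O(2^{-M})$. When $\tau_i\ge n$, it determines $\tau_i$ and $\dy{\tilde\rho_i}M$ up to $C$ choices.

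Outside an event of arbitrarily small probability, the finite-valued variable $(G,\dy YM)$ equals a function of $\omega_{-l_0},\dots,\omega_{l_0}$, for some $l_0$. By the ergodic theorem, the expected number of $i\in[i_0,N]$ with $\tau_i\le n+l_0$ is $o(n)$. For the other $i$, the window of radius $l_0$ around $-\tau_i$ lies inside $B$. Fano's inequality and (\ref{stop}) give, for large $n$,
\begin{equation}\label{rest}
\sum_{i=i_0}^N\HH(G_i,\dy{Y^{(\tau_i)}}M\mid B,Q)\le CN .
\end{equation}

Finally, $\dy Yi$ determines $\lfloor\tilde A_i\rfloor$ up to $C$ choices. The variables $\dy{\tilde A_i}M$, $G_i$ and $\dy{Y^{(\tau_i)}}M$ determine $\dy Y{i+M}$ up to $C$ choices. By (\ref{trans}) and (\ref{rest}),
\begin{equation*}
\sum_{i=i_0}^N\HH(\dy Y{i+M}\mid\dy Yi,B,Q,\FF)\le C\delta MN .
\end{equation*}
The sum telescopes and is at least $M\,\HH(\dy YN\mid\dy Y{i_0},B,Q,\FF)-M^2$. Since $\HH(Q)=o(n)$, $N=Kn$ and $\delta$ is arbitrary, Lemma \ref{l2} follows. $\square$

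\end{document}
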